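# Weighted and simple majority committees: polynomial equivalence in the plane and an exponential gap in space

Claude

*Autonomous unpublished manuscript*

**Abstract** An affine committee can be measured by the number of its distinct members or by its length, which is the total of their integer weights. We compare these measures in fixed dimension. Suppose that a sample is separated by a weighted vote of $k$ affine classifiers. How long must a simple majority committee for it be, if new hyperplanes may be chosen? We prove that in the plane $k^{O(1)}$ members always suffice, whatever the weights, the coordinates, and the size of the sample. In every dimension $n\ge 3$, there are samples in general position that require $2^{\Omega(k)}$ members. Consequently, halfplanes have an inverse polynomial advantage on every sample labelled by a two-input threshold network with one hidden layer, whereas with three inputs the best advantage can be exponentially small.

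**Keywords** Polyhedral separability · Affine committees · Weighted majority · Threshold networks · Boosting

## 1 Introduction

When no hyperplane separates a training sample, one can let several hyperplanes vote. The resulting classifier is the sign of

$$F(x)=\sum_{j=1}^k\alpha_j\operatorname{sign}f_j(x),\tag{1}$$

where the functions $f_j$ are affine. In the theory of neural networks, the size of (1) is $k$. In the Minimum Affine Separating Committee (MASC) problem studied by Khachay (2015), the weights are non-negative integers and the size is the *length* $\sum_j\alpha_j$. A member of weight $\alpha_j$ is thus counted as $\alpha_j$ voters.

We ask how much is lost by using the second measure. The answer matters for two reasons:

(i) it determines whether a minimum committee is short whenever the data have a short description of form (1);

(ii) it determines whether boosting of affine classifiers is guaranteed to converge quickly on such data.

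If the members are fixed, exponential weights may be necessary even in the plane. However, the MASC problem allows us to replace them by any other hyperplanes. We show that this freedom makes weights polynomially removable exactly when $n\le 2$.

In Sect. 2, we discuss earlier work. Section 3 states the problem, and Sect. 4 collects the known tools. In Sect. 5, we study how the members of a planar committee split into blocs as seen from a sample point. The main theorems are in Sect. 6, and Sect. 7 lists open questions. The proofs are given in the appendices.

## 2 Related work

Any two disjoint finite sets are separated by an affine committee (Mazurov 1971), but the general bounds on its length are linear in the sample size. A bound in terms of $k$ follows from threshold logic. Every threshold function of $k$ Boolean variables has integer weights of size $2^{O(k\log k)}$ (Muroga et al. 1961), and this is tight (Håstad 1994). We know of no earlier subexponential bound in terms of $k$ alone for planar committees.

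Goldmann et al. (1992) showed that large weights can be removed from a threshold circuit at the price of an additional layer. They also showed that without this layer, removing large weights from the output gate can have exponential cost. Their lower bound concerns Boolean cubes of growing dimension. Ours holds in dimension three, and our planar simulation needs no additional layer.

Exact realization of planar regions by one hidden layer was studied by Gibson (1996) and Brightwell et al. (1996). Our lower bounds build on an idea from the latter paper: the sign pattern around a vertex forces inequalities between the weights of lines, and these inequalities can be chained. The expressive power of halfspaces at a given margin was studied by Alon et al. (2021), and that of general simple weak learners by da Cunha et al. (2026). Their $\gamma$-VC dimension concerns all labellings of a set, while we consider the labellings produced by (1).

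Two ideas in the planar proof come from non-Archimedean geometry. Our blocs are approximate versions of the rank-one components of the matroids attached to a tropical linear space (Speyer 2008). Lemma 3 is inspired by the simple intersection patterns of convex sets over valued fields (Chernikov and Mennen 2023). No results of these theories are needed below.

## 3 Problem statement

A *sample* is a finite set $X\subset\mathbb R^n$ with labels $y(x)\in\{-1,1\}$. It is in *general position* if any $n+1$ of its points are affinely independent. We write $[k]=\{1,\dots,k\}$. Constant functions count as affine.

**Definition 1** A function (1) with real weights is a *weighted $k$-committee* for $X$ if no $f_j$ vanishes at a point of $X$ and $yF>0$ on $X$. If all weights equal 1, it is a *committee of length $k$*.

In the usual definition, a member vanishing at a sample point casts a wrong vote. Such a member can be shifted slightly, so our convention does not change the minimum length. A negative weight can be absorbed by changing the sign of $f_j$.

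**Problem 1** Determine the growth of $Q_n(k)$, the least $q$ such that every sample in $\mathbb R^n$ having a weighted $k$-committee has a committee of length at most $q$.

By the bound of Muroga et al. (1961), $Q_n(k)\le 2^{O(k\log k)}$. On the line, the labels change at most $k$ times, so $Q_1(k)\le k+1$.

## 4 Known tools

We identify $x\in\mathbb R^n$ with $(x,1)\in\mathbb R^{n+1}$, and affine functions with linear forms. The *cost* of a function $g\colon X\to\mathbb R$ is

$$\|g\|=\min\Big\{\sum_i|\lambda_i|:\ g=\sum_i\lambda_i\operatorname{sign}h_i\ \text{ on }X\Big\},$$

where the $h_i$ are linear forms with no zeros in $X$. This is the norm known as variation with respect to half-spaces (Kůrková et al. 1997). Clearly, $\max_X|g|\le\|g\|$.

**Lemma 1** *Let $n$ be fixed and $L\ge2$. If $yg\ge 1/2$ on $X$ and $\|g\|\le L$, then $X$ has a committee of length $O(L^2\log L)$.*

Fix a smooth function $\chi\colon\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$.

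**Lemma 2** *Let $f,g_1,\dots,g_r$ be linear forms, and let $f$ have no zeros in $X$. Then the cost of $\operatorname{sign}f\cdot\prod_{i=1}^r\chi(g_i/f)$ is bounded by a constant depending only on $r$.*

These are standard consequences of uniform convergence and of plane-wave representations (Vapnik and Chervonenkis 1971; Ito 1991; Barron 1993). We recall the proofs in "Appendix 1".

For $0<a\le b$, the *window* on $[a,b]$ is the function $W(t)=\chi(t/b)(1-\chi(2t/a))$. It equals 1 for $a\le|t|\le b$ and vanishes unless $a/2<|t|<2b$.

## 5 Blocs of a planar committee

### 5.1 Functions of strips

The first observation is that any function of strips has degree two, provided that the points keep away from the boundaries of the strips.

**Lemma 3** *Let $\ell_1,\dots,\ell_K$ be affine functions on a plane. Let $Y$ be a set at each point of which every $|\ell_j|$ is at most 1 or at least 10, and let $\theta_j$ be the indicator of $|\ell_j|\le 1$. If $h\colon Y\to[-1,1]$ depends only on $(\theta_1,\dots,\theta_K)$, then on $Y$*

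$$h=b_0+\sum_jb_j\theta_j+\sum_{i<j}b_{ij}\theta_i\theta_j,$$

*with all coefficients in $[-4,4]$.*

We prove Lemma 3 in "Appendix 2".

### 5.2 Regular points and blocs

Let $F$ be a weighted $k$-committee for a planar sample $X$. By adding members of small weight and perturbing, we may assume that $k\ge4$, that any three of the forms $f_j$ are independent, and that no non-empty signed sum of distinct members' weights is zero. For $S\subset[k]$, put $F_S=\sum_{j\in S}\alpha_j\operatorname{sign}f_j$.

Fix $x\in X$. The normalized forms $p_j=f_j/f_j(x)$ lie in the affine plane $\{p:p(x)=1\}$. For a triple $T\subset[k]$, put

$$v(T)=|\det(p_j:j\in T)|,\qquad v^*=\max_Tv(T).$$

We write $T-i+j$ for $T$ with $i$ replaced by $j$, and set $v=0$ when an index is repeated. For distinct $a,j,b,c$, put

$$t_{ajbc}=\frac{\det(p_a,p_b,p_c)}{\det(p_j,p_b,p_c)}=\frac{\det(f_a,f_b,f_c)}{\det(f_j,f_b,f_c)}\cdot\frac{f_j(x)}{f_a(x)}.\tag{2}$$

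The $O(k^4)$ numbers $v(T)/v^*$, $|t_{ajbc}|$, and $|t_{ajbc}-1|$ are the *gauges* of $x$. Note that $1/|t_{ajbc}|=|t_{jabc}|$ is also a gauge. Let $C=10^4$ and $0<\eta\le C^{-3}$. All implied constants below are independent of $\eta$.

**Definition 2** A point $x\in X$ is *regular* if none of its gauges lies in $[\eta/C,C\eta]$. A set $S\subset[k]$ is a *bloc* at a regular point $x$ if $v(T)\le\eta v^*$ for every triple $T$ with $|T\cap S|\ne1$.

By regularity, replacing $\eta v^*$ with $\eta v^*/C$ or with $C\eta v^*$ gives the same blocs. Informally, the lines of a bloc almost coincide as seen from $x$, and the remaining lines are almost concurrent.

For each regular $x$, choose a triple $T_0$ with $v(T_0)=v^*$. By Cramer's rule,

$$p_j=\sum_{i\in T_0}c_{ji}p_i,\qquad\sum_{i\in T_0}c_{ji}=1,\qquad|c_{ji}|=\frac{v(T_0-i+j)}{v^*}\le1.\tag{3}$$

Call distinct $i,i'\in T_0$ *linked* if $|c_{ji}|>\eta$ and $|c_{ji'}|>\eta$ for some $j$.

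**Lemma 4** *The blocs at a regular point are exactly the sets $S_a=\{j:|c_{ja}|>\eta\}$, where $a\in T_0$ is linked to no other element. Hence there are zero, one, or three blocs, and in the last case they partition $[k]$.*

The next lemma says that the votes of blocs can be reweighted at will.

**Lemma 5** *As $x$ ranges over the regular points, there are $O(k^7)$ distinct blocs $S$ and $O(k^7)$ distinct values $|F_S(x)|$ of their votes. For every odd function $\rho\colon\mathbb R\to[-R,R]$, there is a function $G_0$ of cost $O(k^7R)$ such that, at every regular point,*

$$G_0(x)=\sum_{S\text{ a bloc at }x}\rho(F_S(x)).$$

Lemmas 4 and 5 are proved in "Appendix 3".

### 5.3 Two corrections

Reweighting can change the outcome of the vote. We use two kinds of corrections to restore it.

**Lemma 6** *Let $Y$ be the set of regular points having three given blocs $S_1,S_2,S_3$. Then each $|F_{S_i}|$ is constant on $Y$. Moreover, there are functions $\psi_1,\psi_2,\psi_3$ of cost $O(1)$ that vanish at all other regular points and satisfy, on $Y$,*

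$$\psi_i=\theta_i\operatorname{sign}F_{S_i},\qquad 0\le\theta_i\le1,\qquad\max(\theta_1,\theta_2,\theta_3)=1.$$

Call a regular point *easy* if it has no bloc, or if it has exactly one bloc $S$ and $|F_S|<|F-F_S|$ at this point.

**Lemma 7** *There is a function $E$ of cost $k^{O(1)}\ln^2(1/\eta)$ such that $yE\ge0$ on all of $X$ and $yE\ge1$ at every easy point.*

These lemmas are proved in "Appendix 4" and "Appendix 5".

## 6 The cost of removing weights

### 6.1 Polynomial simulation in the plane

**Theorem 1** *Every planar sample that has a weighted $k$-committee, $k\ge2$, has a committee of length $k^{O(1)}$. The implied constant is absolute.*

We replace the vote of each bloc by a number depending only on its sign and on the rank of its absolute value, apply the two corrections, and average over $\eta$. The proof is in "Appendix 6".

*Remark 1* The bound does not depend on the sample. The compactness argument in "Appendix 7" therefore gives a single committee of length $k^{O(1)}$ that has the sign of $F$ wherever $F\neq0$, outside finitely many lines.

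### 6.2 Lower bounds

**Theorem 2** *Let $r\ge1$.*

1. *There is a planar sample in general position that has a weighted $(4r+1)$-committee and no committee shorter than $r(r+1)/2$.*
2. *For every $n\ge3$, there is a sample in general position in $\mathbb R^n$ that has a weighted $(5r+1)$-committee and no committee shorter than $2^{r-1}$.*

We prove Theorem 2 in "Appendix 7".

The *advantage* of a classifier $h$ under a probability distribution $\mu$ on $X$ is $\sum_x\mu(x)y(x)h(x)$.

**Corollary 1** *If a planar sample has a weighted $k$-committee, then under every distribution some affine classifier has advantage at least $k^{-O(1)}$. For each fixed $n\ge3$, there are a sample with a weighted $k$-committee and a distribution under which every affine classifier has advantage at most $2^{-\Omega(k)}$.*

Indeed, the advantages of the members of a committee sum to at least 1, so the first claim follows from Theorem 1. Conversely, suppose that advantage $\gamma$ is attainable under every distribution. The minimax theorem gives $g$ with $\|g\|\le1$ and $yg\ge\gamma$, and Lemma 1 gives a committee of length $O(\gamma^{-2}\log(2/\gamma))$. The second claim now follows from Theorem 2.

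*Remark 2* In particular, the Multiplicative Weights Update algorithm (Khachay 2015, Algorithm 2 and Remark 4) separates such a planar sample of size $m$ in $k^{O(1)}\ln m$ rounds, without knowing $F$.

## 7 Conclusions and future work

The number of members and the length are polynomially equivalent measures of committee separability in dimensions one and two, and in no higher dimension. Table 1 collects the bounds.

**Table 1** Bounds on $Q_n(k)$

| Dimension | Previously known | Proved in this paper |
|---|---|---|
| $n=2$ | at most $2^{O(k\log k)}$ | between $\Omega(k^2)$ and $k^{O(1)}$ |
| fixed $n\ge3$ | at most $2^{O(k\log k)}$ | at least $\Omega(2^{k/5})$ |

Two questions remain open.

(i) Our proof of Theorem 1 gives a large exponent, which we have not tried to optimize. What is the true exponent of $Q_2(k)$?

(ii) For fixed $n\ge3$, is $\log Q_n(k)$ of order $k$, of order $k\log k$, or in between?

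## Appendix 1: Proofs of Lemmas 1 and 2

After changing the signs of some forms, $g/\|g\|$ is the expectation of $\operatorname{sign}h$ for a random form $h$. The sets $\{h:h(x)>0\}$ form a class of VC-dimension at most $n+1$. By the Vapnik–Chervonenkis theorem, some multiset of $O(L^2\log L)$ forms from the support approximates the probabilities of all these sets within $1/(8L)$. Its average vote differs from $g/\|g\|$ by at most $1/(4L)$, so it has the sign $y$. Lemma 1 is proved.

For Lemma 2, put $\varphi(t)=\prod_i\chi(t_i)$ on $\mathbb R^r$. Fourier inversion in polar coordinates gives

$$\varphi(t)=\int_{S^{r-1}}h_e(e\cdot t)\,de,\qquad h_e(s)=\frac1{2(2\pi)^r}\int_{\mathbb R}|\omega|^{r-1}\hat\varphi(\omega e)\exp(i\omega s)\,d\omega.$$

Each $h_e$ vanishes at $\pm\infty$. The Fourier transform of $h_e'$ is a constant multiple of $\omega|\omega|^{r-1}\hat\varphi(\omega e)$. This function and its derivative are bounded in $L^2$ uniformly in $e$. By Plancherel's theorem and the Cauchy–Schwarz inequality, $h'_e$ is uniformly bounded in $L^1$. Hence

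$$\varphi(t)=\frac12\iint h_e'(s)\operatorname{sign}(e\cdot t-s)\,ds\,de.$$

Substitute $t_i=g_i/f$ and multiply by $\operatorname{sign}f$. The sign in the integrand becomes $\operatorname{sign}(\sum_ie_ig_i-sf)$, which has cost at most 1 for almost all $(e,s)$. Lemma 2 is proved.

## Appendix 2: Proof of Lemma 3

Regard $h$ as a function on $\{0,1\}^K$, equal to zero on the patterns that do not occur. Order the functions so that $|\nabla\ell_j|$ is non-decreasing. Switching the variables on one at a time, we obtain

$$h=h(0)+\sum_j\theta_j\,h_j(\theta_1,\dots,\theta_{j-1}),\qquad|h_j|\le2.$$

Fix $j$ and a unit vector $e$ orthogonal to $\nabla\ell_j$. Reorder the indices $i<j$ so that $|\nabla\ell_i\cdot e|$ is non-decreasing. In the same way,

$$h_j=h_j(0)+\sum_{i<j}\theta_ih_{ij},\qquad |h_{ij}|\le4,$$

where $h_{ij}$ depends only on those $\theta_l$ for which $l$ precedes $i$ in the new order.

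It remains to show that $h_{ij}$ is constant on $Y\cap\{\theta_i=\theta_j=1\}$. Let $d$ be the difference of two points of this set. Write $d=d'+d''$, with $d'$ parallel and $d''$ orthogonal to $e$. For every $l<j$,

$$|\nabla\ell_l\cdot d''|\le|\nabla\ell_j|\,|d''|=|\nabla\ell_j\cdot d|\le2.$$

Since $|\nabla\ell_i\cdot d|\le 2$, we get $|\nabla\ell_i\cdot d'|\le4$. If $l$ precedes $i$, then $|\nabla\ell_l\cdot d|\le4+2<9$. Therefore, $\theta_l$ takes the same value at both points. Lemma 3 is proved.

## Appendix 3: Proofs of Lemmas 4 and 5

Let $S$ be a bloc. Then $S\cap T_0=\{a\}$ for some $a$, and (3) gives

$$|c_{ja}|\le\eta\quad(j\notin S),\qquad|c_{ji}|\le\eta\quad(j\in S,\ i\ne a).\tag{4}$$

Thus $c_{ja}\ge1-2\eta$ for $j\in S$. It follows that $S=S_a$ and that $a$ is unlinked.

Conversely, if $a$ is unlinked, then (4) holds for $S=S_a$. If $|T\cap S|\neq1$, each of the six terms of $\det(c_{ji})_{j\in T,\,i\in T_0}$ contains an entry from (4). So $v(T)\le6\eta v^*$, and $S$ is a bloc by regularity.

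If two elements of $T_0$ are unlinked, then so is the third. Each row $(c_{ji})_i$ then has exactly one entry exceeding $\eta$ in absolute value. Lemma 4 is proved.

For Lemma 5, we use two inequalities:

$$v(T)\le\sum_{i\in T}v(T-i+j),\tag{5}$$

$$v(T)\,v(T')\le\sum_{i\in T'}v(T-a+i)\,v(T'-i+a)\qquad(a\in T).\tag{6}$$

The first holds because the coordinates of $p_j$ in the basis $T$ sum to 1. The second follows by expanding $p_a$ in the basis $T'$.

Fix $a\in[k]$. The *$a$-pattern* of a regular point is the list of truth values of

$$|t|\le\eta,\qquad|t|\le1/\eta,\qquad|t-1|\le\eta,$$

where $t$ ranges over all $t_{ajbc}$. We show that the pattern determines whether $a$ lies in a bloc and, if so, determines this bloc $S$ and the number $F_S\operatorname{sign}f_a$.

Let $S\ni a$. Call a triple $T$ *critical* if $T\cap S=\varnothing$, or if $a\in T$ and $|T\cap S|\ge2$. The *neighbours* of $T$ are the triples $T-i+a$ when $a\notin T$, and the triples $T-a+i$ with $i\notin T$ when $a\in T$.

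*Claim. The set $S$ is a bloc if and only if every critical $T$ has a neighbour $T'$ with $v(T)\le\eta v(T')$.*

Suppose that the condition holds. Then $v(T)\le\eta v^*$ for all critical $T$. Any other triple with $|T\cap S|\ne1$ avoids $a$ and has at least two elements in $S$. All its neighbours are critical, so (5) with $j=a$ gives $v(T)\le3\eta v^*$. By regularity, $S$ is a bloc.

Now let $S$ be a bloc. By (5) applied to $T_0$, each $e\in S$ belongs to a triple $U_e$ with $v(U_e)\ge v^*/3$. Necessarily $U_e\cap S=\{e\}$. Let $T$ be critical.

- If $T\cap S=\varnothing$, apply (6) to the pair $(U_a,T)$. Each $U_a-a+i$ misses $S$.
- If $T\cap S$ contains $a$ and some $e\ne a$, apply (6) to $(T,U_e)$. The term $i=e$ vanishes. In the other terms, $U_e-i+a$ contains both $a$ and $e$.

In both cases,

$$v(T)\,v^*/3\le3(\eta/C)\,v^*\max_{T'}v(T'),$$

where the maximum is over the neighbours of $T$. This proves the claim.

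Each ratio $v(T)/v(T')$ in the claim equals $|t|$ or $1/|t|$ for some $t=t_{ajbc}$. Hence the $a$-pattern determines the bloc $S$ containing $a$, if there is one.

Next, let $e\in S\setminus\{a\}$ and $U_e=\{e,b,c\}$. In the basis $U_e$, the coordinate of $p_a$ at $p_e$ is $t_{aebc}$, and the other two coordinates are at most $3\eta/C$ in absolute value. Therefore, $|t_{aebc}-1|\le\eta$. Thus $t_{aebc}>0$ at all points with the same pattern, and (2) fixes the sign of $f_e/f_a$ there. So the pattern determines $F_S\operatorname{sign}f_a$.

Map each $x$ to $x/f_a(x)$ in the plane $\{f_a=1\}$. By (2), the pattern records membership in $O(k^3)$ strips $|\ell|\le1$, where $\ell$ is $t/\eta$, $\eta t$, or $(t-1)/\eta$. There are $O(k^6)$ patterns for each $a$, which proves both counting statements.

Finally, let $h_a=\rho(F_S\operatorname{sign}f_a)$ if $a$ is the least element of a bloc $S$, and let $h_a=0$ otherwise. At regular points, every $|\ell|$ is below $1/C$ or above $C$. By Lemma 3, $h_a$ agrees there with a quadratic polynomial in the functions $\chi(\ell)$, having $O(k^6)$ coefficients of size $O(R)$. Extend $h_a$ to $X$ by this polynomial and put $G_0=\sum_ah_a\operatorname{sign}f_a$. Since $\rho$ is odd, $G_0$ has the required values, and Lemma 2 bounds its cost. Lemma 5 is proved.

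## Appendix 4: Proof of Lemma 6

Assume that $Y\neq\varnothing$. Choose a triple $T$ with one index in each $S_i$, denote the corresponding forms by $z_1,z_2,z_3$, and write $f_j=\sum_im_{ji}z_i$.

At a point of $Y$, (3) and (4) give $v(T)\ge v^*/2$. The coordinates of $p_j$ in the basis $T$ are the values $m_{jl}z_l/f_j$. For $j\in S_i$ and $l\ne i$, Cramer's rule and the bloc condition bound them by $2\eta/C$. Consequently, on $Y$,

$$|m_{jl}z_l|\le(3\eta/C)\,|m_{ji}z_i|\qquad(j\in S_i,\ l\ne i).\tag{7}$$

Thus $\operatorname{sign}f_j=\operatorname{sign}(m_{ji}z_i)$, and $F_{S_i}$ is a constant multiple of $\operatorname{sign}z_i$ on $Y$.

Put $\tau_1=\ln|z_2/z_3|$, $\tau_2=\ln|z_3/z_1|$, and $\tau_3=\ln|z_1/z_2|$. Let $Z$ be the polygon in the plane $\tau_1+\tau_2+\tau_3=0$ on which each $\tau_i$ lies between its minimum and maximum over $Y$. It is a possibly degenerate hexagon with sides in three directions $d_1,d_2,d_3$, normalized so that $d_1+d_2+d_3=0$.

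We cover $Z$ by parallelograms. Write its side vectors as $\lambda_id_i$ and $-\mu_id_i$, with $\lambda_i,\mu_i\ge0$. Since the boundary closes, $\lambda_i-\mu_i$ does not depend on $i$. Hence $Z$ is the Minkowski sum of three segments and a triangle, all in these directions. A triangle is the union of three parallelograms, each spanned by a vertex and the two adjacent midpoints. A sum of three segments is also a union of three parallelograms. It follows that $Z$ is a union of at most nine parallelograms, each given by bounds on two of the $\tau$'s.

Say that such a parallelogram has *type $i$* if $\tau_i$ is the unused coordinate. It is then given by bounds on the two ratios $|z_l/z_i|$ with $l\ne i$. Assign to it the product $P$ of the two corresponding windows, and put

$$\theta_i=1-\prod_{P\text{ of type }i}(1-P).$$

Then $0\le\theta_i\le1$, and $\max_i\theta_i=1$ on $Y$. By Lemma 2, $\psi_i=\pm\theta_i\operatorname{sign}z_i$ has cost $O(1)$. We choose the sign to match $F_{S_i}$ on $Y$.

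Suppose that some $\theta_i$ is non-zero at a regular point $x$. Then each $\tau_l(x)$ is within $\ln4$ of the interval between its extremes over $Y$. Each inequality in (7) bounds a single $\tau_l$, so all of them hold at $x$ with $12\eta/C$ in place of $3\eta/C$.

In the basis $T$, the coordinate of $p_j$ belonging to its own part is therefore at most 2 in absolute value, and the others are at most $13\eta/C$. Any triple $T'$ that does not meet each part exactly once satisfies

$$v(T')\le6\cdot4\cdot13(\eta/C)\,v(T)\le\eta v^*.$$

So $S_1,S_2,S_3$ are blocs at $x$, that is, $x\in Y$. Lemma 6 is proved.

## Appendix 5: Proof of Lemma 7

We divide the easy points into $k^{O(1)}\ln^2(1/\eta)$ groups. For each group, we construct a function of cost $O(1)$ that equals $y$ on the group and has the sign $y$ wherever it is non-zero in $X$. The sum of these functions is $E$.

For an easy point $x$, denote the forms of its triple $T_0$ by $z_1,z_2,z_3$, and index the columns of (3) accordingly. Writing $f_j=\sum_im_{ji}z_i$, we have $c_{ji}=m_{ji}z_i(x)/f_j(x)$. If $i$ and $i'$ are linked, then for some $j$,

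$$\eta<|m_{ji}z_i(x)|\,/\,|m_{ji'}z_{i'}(x)|<1/\eta.$$

Hence $z_i(x)/z_{i'}(x)$ lies in one of $O(k\ln(1/\eta))$ *short* intervals, which depend only on $T_0$, $i$, and $i'$. Here short means that the quotient of any two elements differs from 1 by at most $1/8$.

For any $x'\in X$, put $r_i=z_i(x')/z_i(x)$. By (3),

$$\frac{f_j(x')}{r_1f_j(x)}=1+c_{j2}\Big(\frac{r_2}{r_1}-1\Big)+c_{j3}\Big(\frac{r_3}{r_1}-1\Big).\tag{8}$$

The same identity holds with the indices permuted.

1. *Points with no bloc.* Every element of $T_0$ is linked, so one of them, say the first, is linked to both others. Group the points by the ordered triple $T_0$ and the short intervals containing $z_2/z_1$ and $z_3/z_1$. Fix $x$ in a group and consider the following function of $x'$:

   $$y(x)\operatorname{sign}r_1\cdot\chi\big(8(r_2/r_1-1)\big)\,\chi\big(8(r_3/r_1-1)\big).$$

   It has absolute value 1 on the group. Where it is non-zero, (8) is at least $1/2$ for all $j$, so $F(x')=F(x)\operatorname{sign}r_1$. The function therefore has the sign $y(x')$.

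2. *Easy points with one bloc $S$.* Let $z_3$ be the unlinked form, so that $z_1$ and $z_2$ are linked. Group the points by the ordered triple $T_0$, by $S$, and by the short interval containing $z_2/z_1$. Lemma 5 bounds the number of choices of $S$.

   In a group, let $x^-$ and $x^+$ minimize and maximize $|z_3/z_1|$, and let $W$ be the window between these two values. With the $r_i$ taken relative to $x^+$, consider

   $$y(x^+)\operatorname{sign}r_1\cdot\chi\big(8(r_2/r_1-1)\big)\,W\big(z_3(x')/z_1(x')\big).$$

   This function has absolute value 1 on the group. Suppose that it is non-zero at $x'$. Then $|r_3/r_1|\le2$. For $j\notin S$, (4) shows that (8) is at least $1-1/4-3\eta>0$. Thus

   $$(F-F_S)(x')=(F-F_S)(x^+)\operatorname{sign}r_1.$$

   The ratios $r_i^-$ taken relative to $x^-$ satisfy $|r^-_1/r^-_3|\le2$ and $|r^-_2/r^-_3|\le4$. For $j\in S$, (4) and the permuted identity (8) give

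   $$\frac{f_j(x')}{r^-_3f_j(x^-)}\ge1-8\eta>0.$$

   So $|F_S(x')|=|F_S(x^-)|$. This applies in particular to $x'=x^+$. Since $x^+$ is easy, $|F_S|<|F-F_S|$ also holds at $x'$. Hence $y(x')=y(x^+)\operatorname{sign}r_1$, as required.

By Lemma 2, both functions have cost $O(1)$. Lemma 7 is proved.

## Appendix 6: Proof of Theorem 1

Fix $\eta$. Let $b_1<\dots<b_N$ be the values $|F_S(x)|$, where $S$ is a bloc at a regular point $x$. They are positive, and $N=O(k^7)$. Put $\rho(\pm b_i)=\pm(N+i)$ and $\rho=0$ elsewhere, and take $G_0$ from Lemma 5.

Call a partition into three blocs *dominated* if, with a suitable numbering,

$$|F_{S_3}|>|F_{S_1}|+|F_{S_2}|.$$

By Lemma 6, this property and the numbers $\rho_i=|\rho(F_{S_i})|$ depend only on the partition. Define

$$G=G_0+\sum_{\text{dominated partitions}}(\rho_3\psi_3-\rho_1\psi_1-\rho_2\psi_2).$$

By Lemma 5, there are $k^{O(1)}$ partitions. So $\|G\|\le L$ for an integer $L=k^{O(1)}$ that does not depend on $\eta$.

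We check that $yG\ge1$ at every regular point that is not easy. Our choice of weights excludes ties, so there are three cases.

1. There is one bloc $S$, and $|F_S|>|F-F_S|$. Then $G=\rho(F_S)$ is a non-zero integer with the sign of $F$.

2. There are three blocs, and the partition is not dominated. Then at least two of the votes $F_{S_i}$ have the sign of $F$. Hence $yG\ge2(N+1)-2N=2$.

3. There are three blocs, and the partition is dominated. Then $y=\operatorname{sign}F_{S_3}$, and

   $$yG\ge\rho_3(1+\theta_3)-\rho_1(1-\theta_1)-\rho_2(1-\theta_2).$$

   This is at least 1, since $\rho_3\ge\max(\rho_1,\rho_2)+1$ and some $\theta_i$ equals 1.

With $E$ from Lemma 7, put $H_\eta=G+(L+1)E$. Then $yH_\eta\ge1$ at all regular points, and $yH_\eta\ge-L$ on the rest of $X$.

Let $D=O(k^4)$ be the number of gauges and let $M=2(L+1)D$. Consider the values $\eta=C^{-3s}$ for $s=1,\dots,M$. The corresponding intervals $[\eta/C,C\eta]$ are disjoint, so each point of $X$ fails to be regular for at most $D$ of these values. The average $H$ of the $M$ functions $H_\eta$ therefore satisfies

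$$yH\ge1-\frac{(L+1)D}{M}=\frac12\quad\text{on }X.$$

Since $\ln(1/\eta)=O(M)$, we also have

$$\|H\|\le L+(L+1)k^{O(1)}M^2=k^{O(1)}.$$

Lemma 1 gives the required committee. Theorem 1 is proved.

## Appendix 7: Proof of Theorem 2

*Reduction to open sets.* Let $F$ have form (1), and let $U$ be the open set on which $F$ and all its members are non-zero. Choose a dense sequence in $U$ in general position, and label it by $\operatorname{sign}F$. Suppose that every initial segment has a committee of length at most $q$.

Normalize the coefficient vectors of the members. Pass to a subsequence of committees along which the length is constant and these vectors converge. The limits are non-zero affine functions $g_j$, at most $q$ in number. Their vote $F'=\sum_j\operatorname{sign}g_j$ has the sign of $F$ at every point of the sequence where no $g_j$ vanishes. By density, the same holds at every such point of $U$. It therefore suffices to bound the length of any such $F'$ from below.

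*The construction.* Denote the coordinates by $\xi_1,\dots,\xi_n$. Put $u_i=\xi_2-2i\xi_1+i^2$ and

$$G=\sum_{i=0}^r5^i\operatorname{sign}u_i+\sum_{i=0}^{r-1}5^i\big(\operatorname{sign}(u_i-u_{i+1})-2\operatorname{sign}(u_i+u_{i+1})\big).$$

For $0\le i<r$, let $P_i=(i+\tfrac12,\,i(i+1))$. At $P_i$,

$$u_j=(j-i)(j-i-1),\qquad u_j-u_{j+1}=-2(j-i),\qquad u_j+u_{j+1}=2(j-i)^2.$$

So exactly four members vanish at $P_i$. Near this point, $G=c_i+5^i\,\Gamma(u_i,u_{i+1})$, where $c_i$ is a constant and

$$\Gamma(u,v)=\operatorname{sign}u+\operatorname{sign}(u-v)+5\operatorname{sign}v-2\operatorname{sign}(u+v).$$

A step function of one variable with prescribed values near $s$ points can be written with $s$ members. Put $F=G-h$, where $h$ is the following step function.

- For $n=2$, it depends on $\xi_1$ and equals $c_i+4\cdot5^i$ near $\xi_1=i+\frac12$. This gives $4r+1$ members in total.
- For $n\ge3$, it depends on $\xi_3$. It equals $c_i+4\cdot5^i$ near $\xi_3=2i+1$ and $c_i$ near $\xi_3=2i$. This gives $5r+1$ members in total.

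*The forced inequalities.* Let $w_i$ be the number of members of $F'$ that are positive multiples of $u_i$, minus the number that are negative multiples. The length of $F'$ is at least $\sum_i|w_i|$.

Fix $i<r$, and let $\Gamma'$ be the total vote of the members of $F'$ that vanish on the whole flat $\{P_i\}\times\mathbb R^{n-2}$. It is an odd function of $(u,v)=(u_i,u_{i+1})$. Near a generic point of the flat, $F'$ equals $\Gamma'$ plus a constant. For small $\varepsilon>0$, consider the points with $(u,v)$-coordinates

$$a_1=(-\varepsilon^2,\varepsilon),\quad a_2=(\varepsilon^2,\varepsilon),\quad a_3=(\varepsilon,\varepsilon^2),\quad a_4=(\varepsilon,-\varepsilon^2).$$

The values of $\Gamma$ at these points are $1,3,5,-5$, and

$$\Gamma'(a_2)-\Gamma'(a_1)=2w_i,\qquad\Gamma'(a_3)-\Gamma'(a_4)=2w_{i+1}.$$

Where $h=c_i+4\cdot5^i$, we have $F=5^i(\Gamma-4)$. This is positive at $a_3$ and $-a_4$, and negative at $-a_1$, $a_2$, and $a_4$. Hence $\Gamma'$ is larger at each of the first two points than at each of the last three. Since $\Gamma'$ is odd, we obtain

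$$w_{i+1}>0,\qquad w_{i+1}>w_i,\qquad w_{i+1}>\Gamma'(a_2)=2w_i+\Gamma'(a_1).\tag{9}$$

The first two inequalities give $w_i\ge i$ for $1\le i\le r$. This proves the first claim.

For $n\ge3$, we also have points of the flat where $h=c_i$, and so $F=5^i\Gamma$ nearby. There $F$ is positive at $a_1$ and negative at $-a_1$, whence $\Gamma'(a_1)>0$. By (9), $w_1\ge1$ and $w_{i+1}>2w_i$. Thus $w_r\ge2^{r-1}$. Theorem 2 is proved.
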